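# When Updating Jeh–Widom SimRank Is as Hard as Recomputing It

Claude

*Autonomous unpublished manuscript*

**Abstract.** SimRank scores two nodes by the similarity of their in-neighbours. It has two standard forms: the original one of Jeh and Widom, which pins every self-similarity to 1, and the linear one of Li et al. For the linear form, Yu, Lin, Zhang and McCann update all $n^2$ scores after an edge change in $O(Kn^2)$ time for $K$ iterations. This article determines the cost of updates for the original form.

Results (1)–(3) count real arithmetic operations on weighted digraphs. Their lower bounds are unconditional, allow unlimited preprocessing, and apply to algorithms that are exact on acyclic graphs of logarithmic depth.

1. With $n^{2+o(1)}$ memory, updating all pairs takes $n^{\omega-o(1)}$ amortized time, where $\omega$ is the exponent of matrix multiplication. This is the cost of recomputing from scratch.
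2. With unlimited memory, the update exponent is 2 if and only if $\omega=2$.
3. Maintaining one fixed score takes $\tilde\Omega(n^2)$ time per operation. A deterministic $O(K^2n^2)$ algorithm matches this for polylogarithmic $K$, while the linear form needs only $\tilde O(n^{1.407})$.
4. Assume the combinatorial $k$-clique hypothesis. On unweighted graphs with $m=n^{1+\gamma}$ edges, $0<\gamma\le1$, combinatorial algorithms with polynomial preprocessing and sufficiently small inverse-polynomial error need $(mn)^{1-o(1)}$ time per operation for all pairs, and $n^{2-o(1)}$ for one pair. Both bounds are tight.

## 1 Introduction

SimRank [7] is a widely used measure of node similarity based on link structure. Computing it for all pairs takes $K$ iterations. Each iteration costs $O(mn)$ time with sparse products [13], or $n^{\omega+o(1)}$ time with fast matrix multiplication. Since networks change by a few links at a time, one would like to reuse earlier work.

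> **Problem** (Dynamical SimRank)
>
> **Given** a digraph, its old scores, any auxiliary data prepared earlier, and a change to one edge.
>
> **Retrieve** the new scores.

Yu, Lin, Zhang and McCann [23] solved this problem in $O(Kn^2)$ time. They observed that an edge update has rank one, so the change of the score matrix is a sum of $O(K)$ outer products and no product of two matrices is needed. Their method concerns the linear model of Li et al. [10], which, as they point out, gives different scores from the original model.

For the original model, the established dynamic methods sample random walks [8, 12, 19]. Their cost grows as $\varepsilon^{-2}$ for error $\varepsilon$, which rules out high precision. It is therefore natural to ask whether the approach of [23] extends to the original model. The following example shows the obstacle.

**Example 1 (One edge adds a matrix product).** Let $x$ and $y$ have no in-neighbours. Let $c_1,\dots,c_h$ each have the in-neighbour $x$, let $j$ have the in-neighbour $y$, and let $v_k$ have the in-neighbours $c_k$ and $j$. Now insert the edge $(x,j)$.

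Write $C$ for the damping factor and $J$ for the all-ones matrix. In the linear model, the scores among $v_1,\dots,v_h$ change by a multiple of $J$. In the original model the diagonal cannot move, and the change is $\frac{C^2}{4}(J-I)$, which has full rank.

Suppose two further groups of nodes have their in-neighbours among the $v_k$, with transition matrices $X$ and $Y$. The scores between these groups change by $\frac{C^3}{4}(J-XY^T)$. ∎

This example is not yet a lower bound, because an algorithm could store $XY^T$ in advance. The main task of this article is to show that storing data in advance does not remove the obstacle.

### 1.1 Main Contributions

- We construct graphs in which $O(\log n)$ edges control a large family of products $X\,\mathrm{diag}(p)\,Y$ inside the score matrix. (Section 3)
- We prove that exact all-pairs updates on a real RAM with $M\ge n^2$ registers take $\tilde\Omega((n^5/M)^{\omega/3})$ amortized time, and $\tilde\Omega(n^{5\omega/(\omega+3)})$ time for any $M$. So recomputation has the optimal exponent in near-quadratic memory, and the bound of [23] cannot hold for the original model unless $\omega=2$. (Section 4)
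- In the same setting, and with any amount of memory, we prove that one score costs $\tilde\Theta(n^2)$ per operation. This separates the two models unconditionally by a polynomial factor. (Section 5)
- Under the combinatorial $k$-clique hypothesis, we prove tight bounds for combinatorial high-precision algorithms on unweighted graphs, including sparse ones. (Section 6)

| Setting | Scores | Li et al. | Jeh–Widom |
|---|---|---|---|
| Exact $K$-th iterate, weighted, real RAM | all pairs, $n^{2+o(1)}$ memory | $\tilde O(n^2)$ | $n^{\omega\pm o(1)}$ |
| | one pair | $\tilde O(n^{1.407})$ | $\tilde\Theta(n^2)$ |
| Error $1/\mathrm{poly}(n)$, unweighted, $m=n^{1+\gamma}$, combinatorial (conditional) | all pairs | $\tilde O(n^2)$ | $(mn)^{1\pm o(1)}$ |
| | one pair | $\tilde O(m)$ | $n^{2\pm o(1)}$ |

*Table 1. Time per operation. Here $K$ is polylogarithmic and at least $6\log n+10$. Tildes hide polylogarithmic factors, and logarithms are binary.*

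The unconditional bounds use dense weighted graphs and do not constrain approximate algorithms. The conditional bounds do not constrain algorithms that use fast matrix multiplication.

## 2 SimRank Background

Let $G$ have $n$ nodes and $m$ edges with positive weights $w(u,v)$. Weight 0 denotes an absent edge. The backward transition matrix is
$$Q_{vu}=w(u,v)\Big/\sum_{u'}w(u',v),$$
with a zero row if $v$ has no in-edge. Unit weights give the usual unweighted definition. The damping factor $C\in(0,1)$ is a fixed rational number, and $\circ$ is the entrywise product.

### 2.1 Li et al.'s SimRank model

This model is the solution of $S^{\rm Li}=CQS^{\rm Li}Q^T+(1-C)I$. Its $K$-th iterate is
$$S^{\rm Li}_K=(1-C)\sum_{t=0}^K C^tQ^t(Q^t)^T .$$

### 2.2 Jeh and Widom's SimRank model

This model is defined by
$$S_{aa}=1,\qquad S_{ab}=C\,[QSQ^T]_{ab}\quad(a\ne b).\tag{1}$$
Its iterates start at $S_0=I$, and $S_{k+1}$ is $CQS_kQ^T$ with its diagonal reset to 1. By induction, entrywise,
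$$0\le S-S_K\le C^{K+1}Q^{K+1}J(Q^{K+1})^T .$$
Hence $S_K$ has error at most $C^{K+1}$. Moreover $S_K=S$ if $G$ is acyclic of *depth* at most $K$, meaning that no path has more than $K$ edges. From now on, SimRank means (1) unless stated otherwise.

### 2.3 Cost model

An *update* sets one edge weight. A *pair query* outputs one score, and an *all-pairs query* outputs all scores.

Sections 4 and 5 use the real RAM. A step loads a constant or an input, performs an arithmetic operation, tests a sign, or outputs a register. Besides $+,-,\times,\div$, we allow any real-analytic function of at most two arguments on an open domain. Integer computation and coin tosses are free. Real values affect addresses and control flow only through sign tests, so there is no floor function. *Memory* is the number of real registers, including those that hold the graph.

An algorithm has *amortized time* $U$ if preprocessing and any $t$ operations take expected time at most $T_0+tU$. Here $T_0$ is an arbitrary finite function of $n$.

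We call an algorithm *exact* if, for each fixed operation sequence on weighted acyclic graphs of depth at most $6\log n+10$, each query is answered without error with probability at least $1/2$. Every algorithm that maintains $S_K$ with $K\ge6\log n+10$ is exact. For such $K$, the algorithm of [23] is exact in the same sense for the linear model.

Finally, $\omega$ is the exponent of matrix multiplication over $\mathbb R$. A recent preprint shows $\omega\le9/4$ [16]. Our proofs do not use its value.

## 3 Encoding Matrix Products in SimRank

### 3.1 The main idea

Resetting the diagonal allows a single node to multiply a long vector, coordinate by coordinate, by another vector. Repeating this $r$ times produces a product of $r$ vectors, each controlled by the in-edges of one node. Signs are simulated by duplicating nodes, so that unwanted terms cancel by symmetry.

All our graphs are *layered*. Every edge goes from one layer to the next, and every node outside the first layer has an in-edge. Put $R=J-S$, so that $R_{aa}=0$. Distinct nodes of the first layer have $R_{ab}=1$. For distinct nodes in the same later layer, (1) gives
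$$R_{ab}=1-C+C\,x_a^TRx_b,\tag{2}$$
where the probability vector $x_a$ is row $a$ of $Q$.

Fix $h\ge2$. A *register* is a set of nodes in one layer, indexed by
$$\Omega=\{\pm1\}^2\times[h]\qquad\text{or}\qquad\Omega'=\{\pm1\}\times[h].$$
We write its nodes as $a=(\sigma_a,\tau_a,k_a)$ or $a=(\sigma_a,k_a)$, respectively.

For a vector $\rho$, let $\mathrm{star}(\rho)$ be the matrix with zero diagonal and off-diagonal entries $\rho_a+\rho_b$. For probability vectors $x$ and $y$,
$$x^T\mathrm{star}(\rho)\,y=\langle x+y,\rho\rangle-2\sum_cx_cy_c\rho_c.\tag{3}$$

### 3.2 Stages and cascades

A *stage* is specified by an input register and a list of nonempty subsets of it. It adds three layers:

1. For each input node $a$, a node $a^1$ whose only in-neighbour is $a$. For each listed subset, a *selector* with unit edges from the members of that subset.
2. For each $a$, a node $a^2$ whose only in-neighbour is $a^1$. One *hub*, whose in-edges come from selectors and are called *control edges*.
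3. For each $a$, a node $a^3$ with unit edges from $a^2$ and from the hub. These nodes form the output register.

Let $\mu$ be the distribution on the input register reached by two backward steps from the hub. Put $\kappa=C^3/4$.

**Lemma 1.** *Let $R$ and $R^+$ be the restrictions of $J-S$ to the input and output registers. Then $R^+=\mathrm{star}(c_0\mathbf 1)+\Lambda_\mu(R)$, where $c_0$ depends only on $C$. The matrix $\Lambda_\mu(R)$ has zero diagonal and off-diagonal entries*
$$[\Lambda_\mu(R)]_{ab}=\kappa\big(R_{ab}+[R\mu]_a+[R\mu]_b\big).$$
*Moreover,*
$$\Lambda_\mu(\mathrm{star}(\rho))=\mathrm{star}\big(2\kappa(\mathbf 1-\mu)\circ\rho+\kappa\langle\mu,\rho\rangle\mathbf 1\big).\tag{4}$$

*Proof.* For $a\ne b$, two applications of (2) give
$$R_{a^2b^2}=1-C^2+C^2R_{ab},\qquad R_{a^2,\rm hub}=1-C^2+C^2[R\mu]_a .$$
Since $R_{\rm hub,hub}=0$, a third application gives the first claim. If $R=\mathrm{star}(\rho)$, then (3) gives $[R\mu]_a=\rho_a+\langle\mu,\rho\rangle-2\mu_a\rho_a$, which yields (4). ∎

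A *cascade* is a series of $r$ stages in which every listed subset has the form $\{a:k_a\in I\}$ for some $I\subseteq[h]$. In stage $s$, the probability $\mu_a$ then depends only on $k=k_a$, and we denote it by $\mu_{s,k}$. The *profile* of the cascade is the vector $p\in\mathbb R^h$ with
$$p_k=\prod_{s=1}^r2\kappa(1-\mu_{s,k}).$$

A *generator* consists of a first layer indexed by $\Omega$, one stage with the single subset $\{a:\sigma_a=-1\}$, and then a cascade.

**Lemma 2.** *On the output register of a generator with profile $p$, we have $R=\mathrm{star}(\rho)$, where for some $\beta\in\mathbb R^h$,*
$$\rho_a=\beta_{k_a}+\frac{\kappa}{4h}\,\sigma_a\,p_{k_a}.\tag{5}$$

*Proof.* The first layer has $R=\mathrm{star}(\frac12\mathbf 1)$. The first stage has $\mu_a=(1-\sigma_a)/(4h)$, so Lemma 1 gives (5) with $p=\mathbf 1$. Each later stage multiplies $\rho_a$ by $2\kappa(1-\mu_{s,k_a})$ and adds a number independent of $a$. ∎

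### 3.3 A matrix product in the score matrix

Let $X$ have $h$ columns and $Y$ have $h$ rows, with entries in $[-1,1]$. The *product graph* appends one layer to a generator. This layer has a node $a_i$ for each row of $X$ and a node $b_j$ for each column of $Y$. For each node $c$ in the output register,
$$w(c,a_i)=1+\sigma_c\tau_cX_{ik_c},\qquad w(c,b_j)=1+\tau_cY_{k_cj}.$$

**Lemma 3.** *In the product graph,*
$$S_{a_ib_j}=\alpha+\frac{C\kappa}{8h^3}\sum_kp_kX_{ik}Y_{kj},$$
*where $\alpha$ does not depend on $i,j,X,Y$.*

*Proof.* Each new node has total in-weight $4h$. Expand (2) using (3). Since $\rho_c$ does not depend on $\tau_c$, every term containing exactly one of $X,Y$ cancels in the sum over $\tau_c$. By (5), the term of $R_{a_ib_j}$ containing both is
$$-\frac{2C}{(4h)^2}\sum_c\sigma_c\rho_cX_{ik_c}Y_{k_cj}=-\frac{2C}{16h^2}\cdot\frac\kappa h\sum_kp_kX_{ik}Y_{kj}.\qquad∎$$

### 3.4 A bilinear form in one score

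Let $A_1,\dots,A_\ell$ be $h\times h$ zero-one matrices with $\Delta$ ones in every row. Let $F_t$ have entries in $[-1,1]$ and vanish wherever $A_t$ does.

A *chain* with sign function $\chi$ is a series of $\ell$ registers on $\Omega$, placed after the output of a generator. Node $a$ of its $t$-th register receives from node $c$ of the preceding register an edge of weight
$$[A_t]_{k_ak_c}+\chi_a\chi_c[F_t]_{k_ak_c}.$$

The *pair graph* appends the following to a generator with profile $p$:

1. Two disjoint chains, both starting from the output register. The first uses matrices $A_t,F_t$ and $\chi=\tau$. The second uses matrices $A'_t,F'_t$ and $\chi=\sigma\tau$, with the same $\ell$ and $\Delta$.
2. A register on $\Omega$ in which $a$ has unit edges from the two copies of $a$ at the ends of the chains.
3. A stage with the single subset $\Omega$.
4. A register on $\Omega'$ in which $(\sigma,k)$ has unit edges from $(\sigma,+1,k)$ and $(\sigma,-1,k)$.
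5. A cascade on $\Omega'$, with profile $p'$.
6. Two nodes $a^*,b^*$, each with unit edges from all nodes $(+1,k)$.

Put $F=F_\ell\cdots F_1$ and $F'=F'_\ell\cdots F'_1$. Call a quantity *separable* if it is the sum of a term that does not depend on the $F'_t$ and a term that does not depend on the $F_t$.

**Lemma 4.** *In the pair graph, $S_{a^*b^*}$ equals a separable quantity plus*
$$\lambda\;p'^{\,T}(F\circ F')\,p,\qquad\text{where}\quad\lambda=-\frac{C^{\ell+3}\kappa^2(h-1)}{32\,\Delta^{2\ell}h^4}\ne0 .$$

*Proof.* We follow the six steps.

*Step 1.* Each chain node has total in-weight $4\Delta$. When two consecutive transition matrices are multiplied, the terms that mix an $A_t$ with an $F_{t'}$ cancel in the sum over the intermediate $\tau$. Let $a$ be at the end of the first chain and $b$ at the end of the second. Their $\ell$-step backward distributions are therefore
$$x(c)=\frac{A_{k_ak_c}+\tau_a\tau_cF_{k_ak_c}}{4\Delta^\ell},\qquad y(c)=\frac{A'_{k_bk_c}+\sigma_b\tau_b\sigma_c\tau_cF'_{k_bk_c}}{4\Delta^\ell},$$
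where $A=A_\ell\cdots A_1$ and $A'=A'_\ell\cdots A'_1$.

The chains are disjoint, so the entry of $R$ for these two nodes is $1-C^\ell+C^\ell x^T\mathrm{star}(\rho)y$. As in Lemma 3, this equals a term independent of all $F_t,F'_t$, minus $\frac{C^\ell\kappa}{8h\Delta^{2\ell}}\,g_{ab}$, where
$$g_{ab}=\tau_a\tau_b\sigma_b\sum_kF_{k_ak}F'_{k_bk}\,p_k .$$
Entries of $R$ within one chain are separable.

*Step 2.* Let $B=g+g^T$, and let $B^\circ$ be $B$ with its diagonal set to zero. By (2), the restriction of $R$ to the new register is a separable matrix minus
$$\frac{C^{\ell+1}\kappa}{32h\Delta^{2\ell}}\,B^\circ.\tag{6}$$
The remaining steps apply affine maps whose coefficients do not involve the $F_t$ or $F_t'$. So it suffices to follow $B^\circ$ through their linear parts.

Put $u=(F\circ F')p$. Then $B_{aa}=2\sigma_au_{k_a}$. Also $Bx=0$ for every vector $x$ that does not depend on $\tau$.

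*Step 3.* Here $\mu$ is uniform, so $[B^\circ\mu]_a=-B_{aa}/(4h)$. Thus
$$\Lambda_\mu(B^\circ)=\kappa B^\circ+\mathrm{star}(\rho'),\qquad\rho'_a=-\frac{\kappa}{2h}\,\sigma_au_{k_a}.$$

*Step 4.* Distinct new nodes have rows $x,x'$ with disjoint supports, and neither row depends on $\tau$. Hence $x^TB^\circ x'=x^TBx'=0$. By (3), what remains is $\mathrm{star}(C\rho')$ on $\Omega'$.

*Step 5.* The vector $\rho'$ is odd in $\sigma$, so the inner product in (4) vanishes. This stays true in every stage. The cascade therefore multiplies coordinate $(\sigma,k)$ by $p'_k$.

*Step 6.* By (2) and (3), the image of $B^\circ$ in $R_{a^*b^*}$ is
$$C\cdot\frac{2(h-1)}{h^2}\sum_kC\,p'_k\,\rho'_{(+1,k)}=-\frac{C^2\kappa(h-1)}{h^3}\,p'^{\,T}u .$$
Multiplying by the coefficient in (6) gives the contribution to $S_{a^*b^*}=1-R_{a^*b^*}$. ∎

## 4 Updating All Pairs

**Theorem 1.** *Suppose an exact real-RAM algorithm supports updates and all-pairs queries in amortized time $U$, using at most $M$ registers, where $M\ge n^2$. Then*
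$$U=\tilde\Omega\Big(\big(n^5/\min\{M,U\}\big)^{\omega/3}\Big).$$
*In particular, $U\ge n^{\omega-o(1)}$ if $M=n^{2+o(1)}$, and $U=\tilde\Omega(n^{5\omega/(\omega+3)})$ for every $M$. This holds even if the updates only insert, and then increase the weights of, $O(\log n)$ edges that are known in advance.*

The proof differentiates the algorithm twice. Each arithmetic step then contributes at most two products of linear forms. Each stored number contributes one arbitrary bilinear form, and the main difficulty is to eliminate these forms.

### 4.1 Binary cascades

Let $h=2^r$ and identify $[h]$ with $\{0,1\}^r$. In a *binary cascade*, stage $s$ has two selectors, for bit $s$ of $k$ being 0 and being 1. Their control edges have weights $1$ and $z_s\ge0$. On a register of $N\in\{2h,4h\}$ nodes, the profile is
$$p(z)=f(z_1)\otimes\cdots\otimes f(z_r),\qquad f(x)=\frac{2\kappa}{N(1+x)}\begin{pmatrix}N-2+Nx\\N+(N-2)x\end{pmatrix}.\tag{7}$$
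Both entries of $f$ are positive, and their ratio is strictly monotone. Hence $f(x)$ and $f(x')$ form a basis of $\mathbb R^2$ whenever $x\ne x'$.

### 4.2 From a dynamic algorithm to a straight-line program

Consider a layered graph of depth at most $6\log n+10$ with $q$ variable control weights $z$. Suppose its other edge weights are positive affine functions of a parameter $\theta$, which ranges over a bounded open box. Fix one query.

**Lemma 5.** *Suppose an exact algorithm has amortized time $U$ and $M$ registers. Put $T=4(q+1)U+4$. Then there are nonempty open boxes $\mathcal U$ and $\mathcal Z$, analytic functions $c_1,\dots,c_D$ on $\mathcal U$ with $D\le\min\{M,2T\}$, and a branch-free program of at most $T$ steps with the following property. For all $(\theta,z)\in\mathcal U\times\mathcal Z$, the program outputs the answer to the query from $z$ and $c_1(\theta),\dots,c_D(\theta)$.*

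*Proof.* Choose $\theta$ uniformly, and start with $z=0$. In round $t$, set $z$ to a uniform point of $(t-1,t)^q$ by $q$ updates, and then ask the query. Run more than $T_0$ rounds.

Some round has expected cost at most $(q+1)U+1$. By Markov's inequality, with probability at least $1/4$ this round costs at most $T$ and gives the right answer. By Fubini's theorem, we can fix the coins and the weights of earlier rounds so that this happens on a set $E$ of pairs $(\theta,z)$ of positive measure. There are countably many finite sequences of test outcomes. We may therefore assume that all points of $E$ give the same sequence up to the end of this round.

We now follow this execution. We maintain a connected open set $O$ that meets $E$ in positive measure, on which all steps so far are the same and all computed values are analytic. Initially $O$ is the whole box.

- At an arithmetic step, restrict $O$ to the open set where the arguments lie in the domain of the operation.
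- At a test of a value that vanishes identically on $O$, do nothing.
- At any other test, the zero set of the value has measure zero. So the common outcome on $E$ is a strict sign, and we restrict $O$ to that sign.

After each restriction, pass to a connected component that meets $E$ in positive measure.

At the end, the outputs agree with the true scores on a set of positive measure. Both are analytic, so they agree throughout $O$. Take a box $\mathcal U\times\mathcal Z\subseteq O$. Values computed before the chosen round depend only on $\theta$, and the round reads at most $\min\{M,2T\}$ of them. These are the $c_i$. ∎

### 4.3 Eliminating the stored forms

Let $X,Y$ be $h\times h$ matrices of variables. A *product* is a linear form in $X$ times a linear form in $Y$. We use the following case of Schönhage's asymptotic sum inequality ([18]; see also [4, Chapter 15]).

> Consider $L$ matrix products of format $n_1\times n_2\times n_3$ in disjoint sets of variables. If all their entries lie in the span of $P>L$ products, then $L\,(n_1n_2n_3)^{\omega/3}\le P$.

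With $p(z)$ as in (7), put $B_{ij}(z)=\sum_kp_k(z)X_{ik}Y_{kj}$.

**Lemma 6.** *Let $L\le h$ be a power of two, and let $W$ be a space of bilinear forms with $\dim W\le Lh^2/2$. Suppose that for each $z$ in a nonempty open box $\mathcal Z\subseteq\mathbb R_{>0}^r$, all $B_{ij}(z)$ lie in the span of $W$ and at most $2T$ products, which may depend on $z$. Then*
$$2T(3r+1)\ge(h^3/L)^{\omega/3}.$$

*Proof.* (i) *Combine $L$ queries.* Choose a grid of $L$ points in $\mathcal Z$, with two values in each of the first $\log L$ coordinates and one value in each other coordinate. By (7), their profiles span $\mathbb R^L\otimes p''$ for a fixed vector $p''$ with positive entries.

Split the columns of $X$ and the rows of $Y$ into $L$ blocks $X^u,Y^u$ according to the first $\log L$ bits. Rescale the columns of $X$ to absorb $p''$. The forms $B_{ij}(z)$ on the grid then span
$$\mathcal B=\mathrm{span}\{[X^uY^u]_{ij}:u\in[L],\ i,j\in[h]\},\qquad\dim\mathcal B=Lh^2.$$

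By hypothesis, $\mathcal B\subseteq W+V$, where $V$ is spanned by at most $2LT$ products. Thus $\mathcal B_0=\mathcal B\cap V$ has codimension at most $\dim W$ in $\mathcal B$. In particular, $\dim\mathcal B_0\ge\frac12\dim\mathcal B$.

(ii) *Average over symmetries.* Let $\mathcal G$ be the finite group generated by permutations of the blocks, signed permutations of the rows of any one $X^u$, and signed permutations of the columns of any one $Y^u$. It maps products to products.

Declare the displayed basis of $\mathcal B$ orthonormal. Then $\mathcal G$ acts on $\mathcal B$ by signed permutation matrices, and it is transitive on the basis up to sign. For any two distinct basis elements, some row or column sign change negates exactly one of them. Hence every matrix that commutes with $\mathcal G$ is diagonal, and by transitivity it is scalar.

Let $\Pi_g$ be the orthogonal projector onto $g\mathcal B_0$. The average of $\Pi_g$ over $\mathcal G$ commutes with $\mathcal G$. Comparing traces shows that this average is $\vartheta I$ with $\vartheta\ge\frac12$.

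(iii) *Cover $\mathcal B$.* Let $Z\subseteq\mathcal B$ be a subspace of codimension $c$, and let $\Pi$ be the orthogonal projector onto $Z^\perp$. By (ii), some $g$ satisfies $\mathrm{tr}(\Pi\,\Pi_g\Pi)\ge c/2$. The eigenvalues of $\Pi\,\Pi_g\Pi$ lie in $[0,1]$, so
$$\dim(Z+g\mathcal B_0)-\dim Z=\mathrm{rank}(\Pi\,\Pi_g)\ge c/2 .$$
Start from $Z=0$, whose codimension is at most $h^3=2^{3r}$. After $3r+1$ such steps, the chosen translates of $\mathcal B_0$ span $\mathcal B$.

Thus $\mathcal B$ lies in the span of at most $2LT(3r+1)$ products. Their number exceeds $L$, since $\dim\mathcal B>L$. Schönhage's inequality with format $h\times(h/L)\times h$ completes the proof. ∎

### 4.4 Proof of Theorem 1

Use the product graph with a binary cascade and $\theta=(X,Y)\in(-1,1)^{2h^2}$. It has $\Theta(hr)$ nodes and depth $3r+4$. Choose $r$ as large as $n$ permits and pad with isolated nodes, so that $h=\Theta(n/\log n)$.

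Apply Lemma 5 with $q=r$. Then $T=O(U\log n)$. Also $T\ge h^2$, because the program outputs all scores.

Fix $(X_0,Y_0)\in\mathcal U$ and $z\in\mathcal Z$. For each value $g$ of the program, define the bilinear form
$$\mathsf Hg=\frac{\partial^2}{\partial s\,\partial t}\,g(X_0+sX,\;Y_0+tY,\;z)\Big|_{s=t=0}.$$
Let $W$ be the span of the forms $\mathsf Hc_i$. This space does not depend on $z$. Constants and coordinates of $z$ have $\mathsf Hg=0$. If $g=\varphi(g_1,g_2)$, the chain rule gives
$$\mathsf Hg=\sum_{a=1}^2\varphi_a\,\mathsf Hg_a+\sum_{a=1}^2(d_Xg_a)\Big(\sum_{b=1}^2\varphi_{ab}\,d_Yg_b\Big).$$
Here subscripts on $\varphi$ denote partial derivatives, and $d_X,d_Y$ are the differentials in $X$ and in $Y$.

So each step adds at most two products. By induction, $\mathsf Hg$ lies in the span of $W$ and a common set of at most $2T$ products, for all values $g$. By Lemma 3, $\mathsf HS_{a_ib_j}$ is a nonzero constant times $B_{ij}(z)$.

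Put $D^*=\min\{M,2T\}\ge h^2$. Let $L$ be the least power of two with $L\ge2D^*/h^2$, so that $L<4D^*/h^2$. If $L\le h$, Lemma 6 gives
$$2T(3r+1)\ge\big(h^5/(4D^*)\big)^{\omega/3}.$$
If $L>h$, then $2T\ge D^*>h^3/4$. The same inequality then holds, since its right side is at most $h^3$.

This proves the main bound. Replacing the minimum by $M$, or by $U$, gives the two special cases. ∎

**Corollary 1.** *Let $K\ge6\log n+10$ be polylogarithmic. Consider the infimum of the exponents of $U$ over real-RAM algorithms that support updates and all-pairs queries for $S_K$ on weighted graphs. With $n^{2+o(1)}$ memory, it equals $\omega$. With unlimited memory, it equals 2 if and only if $\omega=2$.*

*Proof.* Recomputation uses $2K$ matrix products. For every $\delta>0$, this takes $O(Kn^{\omega+\delta})$ time and $O(n^2)$ memory. The lower bounds follow from Theorem 1, since $5\omega/(\omega+3)>2$ exactly when $\omega>2$. ∎

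**Remark 1.** Theorem 1 also bounds the update time of algorithms that keep $S$ in a table and never print it, as in [23]. By Theorem 2 below, their update time is $\tilde\Omega(n^2)$. Printing the table therefore increases their cost by at most a polylogarithmic factor.

## 5 Updating a Single Pair

One might hope to avoid the cost of Section 4 by producing scores only on demand. This reduces the cost to quadratic, and no further.

### 5.1 A quadratic lower bound

**Theorem 2.** *Every exact real-RAM algorithm that supports updates and queries for one fixed pair has amortized time $\Omega(n^2/\log^3n)$, with any amount of memory. This holds under the same restriction on updates as in Theorem 1.*

*Proof.* Use the pair graph with two binary cascades and with
$$\ell=1,\qquad A_1=A_1'=J,\qquad F_1=F,\qquad F_1'=tJ .$$
The parameter is $\theta=(F,t)\in(-1,1)^{h^2+1}$. There are $q=2r$ variable control weights $\zeta=(z,z')$. The depth is $6r+10$, and again $h=\Theta(n/\log n)$. By Lemma 4,
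$$S_{a^*b^*}=\Phi(F,\zeta)+\Phi'(t,\zeta)+\lambda t\,p'(z')^TF\,p(z)$$
for some rational functions $\Phi,\Phi'$.

Apply Lemma 5. In $\mathcal Z$, choose a grid with two values per coordinate, which has $h^2$ points. By (7), the vectors $p'(z')\otimes p(z)$ on this grid are linearly independent.

Fix a value of $F$ from the box $\mathcal U$. The Jacobian of the $h^2$ grid scores with respect to $F$ has the form $M_0+tM_1$, with $M_1$ nonsingular. Its determinant is a nonzero polynomial in $t$. Hence the Jacobian has rank $h^2$ at some $\theta_0\in\mathcal U$.

By the chain rule, each row of this Jacobian is a linear combination of the gradients $\nabla_Fc_i(\theta_0)$. Thus $h^2\le D\le2T=O(U\log n)$. ∎

### 5.2 A matching algorithm

The algorithm combines two known identities. The first expresses (1) through a diagonal correction [14], in the form where the correction varies with the iteration [24].

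Write $S_k=CQS_{k-1}Q^T+\mathrm{diag}(d_k)$, with $d_0=\mathbf 1$. Unrolling gives
$$S_k=\sum_{t=0}^kC^tQ^t\,\mathrm{diag}(d_{k-t})\,(Q^t)^T.\tag{8}$$
Since $S_k$ has unit diagonal,
$$d_k=\mathbf 1-\sum_{t=1}^kC^t\,(Q^t\circ Q^t)\,d_{k-t}.\tag{9}$$

The second is the low-rank update of matrix powers, used for example in [15]. Any change to the in-edges of one node $j$ gives $\tilde Q=Q+e_jv^T$ for some vector $v$, as in [23]. Telescoping yields
$$\tilde Q^t=Q^t+\sum_{s=0}^{t-1}(\tilde Q^se_j)(v^TQ^{t-1-s}).\tag{10}$$

> **Algorithm Inc-JW.** Store the graph, the powers $Q^0,\dots,Q^K$, and $d_0,\dots,d_K$. When the in-edges of $j$ change:
>
> 1. Compute $\tilde Q^se_j$ and $v^TQ^s$ for all $s<K$.
> 2. Update the powers by (10).
> 3. Recompute $d_1,\dots,d_K$ in this order by (9).

**Theorem 3.** *Inc-JW deterministically maintains a representation of $S_K$ in $O(Kn^2)$ registers. An update takes $O(K^2n^2)$ operations in the worst case, even if it replaces all in-edges of a node. One entry of $S_K$ takes $O(Kn)$ operations, and one column takes $O(K(m+n))$.*

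*On a word RAM and unweighted graphs, the algorithm gives scores within $\varepsilon$ of $S$, with update time $n^2\,\mathrm{polylog}(n/\varepsilon)$ and pair query time $n\,\mathrm{polylog}(n/\varepsilon)$.*

*Proof.* Correctness follows from (8)–(10). The three steps use $O(K^2)$ matrix-vector products and outer products. By (8), an entry is a sum of $(K+1)n$ terms. Column $a$ equals
$$\sum_{t=0}^KC^tQ^t\big(d_{K-t}\circ(Q^t)^Te_a\big),$$
which Horner's rule evaluates with $K$ sparse products.

For the word RAM, take $K=O(\log(1/\varepsilon))$, and round each entry of the current $Q$ down to $b=O(\log(n/\varepsilon))$ bits. The rounded matrix is substochastic, so its iterates have entries in $[0,1]$. The maximum error $\epsilon_k$ in the $k$-th iterate satisfies $\epsilon_{k+1}\le C\epsilon_k+2n2^{-b}$. Hence $\epsilon_K\le2n2^{-b}/(1-C)$.

An update still changes only one row. Run Inc-JW on the rounded matrix in exact rational arithmetic. All numbers have $O(Kb)$ bits, and no error accumulates across updates. ∎

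### 5.3 Comparison with Li et al.'s model

The following consequences of known techniques make the comparison in Table 1 precise. We use the theorem of van den Brand, Nanongkai and Saranurak [3]: for an $N\times N$ matrix that stays nonsingular, an entry update and a query for an entry of the inverse each take $O(N^{1.407})$ field operations.

**Proposition 1.** *The matrix $S^{\rm Li}_K$ can be maintained explicitly in $O(K^2n^2)$ operations per update. Alternatively, updates and pair queries can both be supported in $K^{O(1)}n^{1.407}$ operations.*

*Proof.* By (10), $Q^t$ changes by a matrix of rank at most $t$, given in factored form. So $Q^t(Q^t)^T$ can be updated in $O(tn^2)$ operations. This proves the first claim.

For the second, write $Q=DA$, where $A_{vu}=w(u,v)$ and $D$ is diagonal. An update changes one entry of $A$ and one of $D$.

Build an acyclic network with layers $u_0,\dots,u_{2K}$ and $v_{2K},\dots,v_0$, each a copy of the node set. In the order listed, join the $u$-layers by the matrices $D,A,D,A,\dots$, and join the $v$-layers by $A^T,D,A^T,D,\dots$. Join $u_{2t}$ to $v_{2t}$ by $(1-C)C^tI$.

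If $Z$ is the weight matrix of this network, then $I-Z$ is always nonsingular. The $(u_0,v_0)$ block of its inverse is $S_K^{\rm Li}$. The matrix $Z$ has order $O(Kn)$, and an update changes $O(K)$ of its entries. Now apply [3]. ∎

On sparse graphs, one entry of $S_K^{\rm Li}$ can also be computed from scratch in $O(K(m+n))$ time. The next section shows that, conditionally, the original model has no combinatorial counterpart of this bound, even after preprocessing.

## 6 Unweighted and Sparse Graphs

We now drop real weights, exactness and the memory restriction, at the price of a hypothesis.

The *combinatorial $k$-clique hypothesis* (see [9]) states that, for all constants $k\ge3$ and $\delta>0$, no combinatorial word-RAM algorithm detects a $k$-clique in a $\nu$-vertex graph in $O(\nu^{k-\delta})$ time. As usual, "combinatorial" informally excludes fast matrix multiplication. The formal content of the next theorem is its two reductions, which use only enumeration and constant-length rational calculations.

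**Theorem 4.** *Assume the combinatorial $k$-clique hypothesis. Fix $c,\delta>0$ and a rational $\gamma\in(0,1]$. There is a constant $c'$ such that the following holds on unweighted acyclic graphs of constant depth with at most $n^{1+\gamma}$ edges. No combinatorial algorithm with additive error $n^{-c'}$ and preprocessing time $O(n^c)$ supports*

*(a) edge insertions, deletions and all-pairs queries in amortized time $O(n^{2+\gamma-\delta})$; or*

*(b) edge insertions, deletions and queries for one fixed pair in amortized time $O(n^{2-\delta})$.*

*Proof.* We may assume $\delta\le\gamma$. Write $\gamma=b/\ell$ with positive integers $b\le\ell$. Put $r=\lceil c\ell\rceil$ and $c'=2r+6$.

Let $\Gamma$ be a graph with vertex set $[\nu]$ and no isolated vertices. A list of vertices *forms a clique* if its entries are distinct and pairwise adjacent. Our SimRank instances have $n=\Theta(\nu^\ell)$ nodes and $O(\nu^{\ell+b})$ edges. Padding by a constant factor ensures $m\le n^{1+\gamma}$. Preprocessing costs $O(\nu^r)$.

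*Selecting common neighbours.* Identify $[h]$ with $[\nu]^b$ in part (a), and with $[\nu]^\ell$ in part (b). For a vertex $v$, let $I_v\subseteq[h]$ consist of the tuples whose entries are all adjacent to $v$.

Give each cascade stage a selector for every $I_v$ and one for $[h]$. This takes $O(\nu h)$ edges. At query time, each hub has exactly one control edge, which can be switched by one insertion and one deletion.

On a register of $N$ nodes, selecting $I$ contributes to the profile the factor
$$f^I=2\kappa\Big(\mathbf 1-\frac{h}{N|I|}\mathbf 1_I\Big).$$
Hence $\mathbf 1_I$ is a linear combination of $f^I$ and $f^{[h]}$, with known rational coefficients of size $O(h)$.

For $\mathbf v\in[\nu]^r$, let $\pi_{\mathbf v}$ be the indicator vector of $I_{v_1}\cap\dots\cap I_{v_r}$. Multiplying over the stages shows that $\pi_{\mathbf v}$ is a combination of $2^r$ attainable profiles, with coefficients $O(h^r)$.

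*(a)* Use the product graph. Index the rows of $X$ and the columns of $Y$ by $[\nu]^\ell\cup\{*\}$. Set $X_{ik}=Y_{ki}=1$ if $i\ne*$ and $(i,k)$ forms a clique. Set all other entries to $-1$. The weights into the last layer are 0 or 2, so the transition matrix is that of an unweighted graph.

By Lemma 3,
$$S_{a_ib_j}-S_{a_ib_*}-S_{a_*b_j}+S_{a_*b_*}=\frac{C\kappa}{2h^3}\sum_{k:\,X_{ik}=Y_{kj}=1}p_k .$$
Fix $\mathbf v$ and query the $2^r$ corresponding settings. For every $i,j$, combining the answers gives the number of $k\in\bigcap_sI_{v_s}$ for which both $(i,k)$ and $(j,k)$ form cliques. The error is $O(h^{r+3}n^{-c'})=o(1)$, so rounding recovers this number.

The graph $\Gamma$ has a clique of size $r+2\ell+b$ exactly when this number is positive for some $(\mathbf v,i,j)$ that forms a clique. Trying all $\mathbf v$ takes time
$$O\big(\nu^r(n^{2+\gamma-\delta}+\nu^{2\ell})\big)=O(\nu^{r+2\ell+b-\delta\ell}),$$
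which contradicts the hypothesis.

*(b)* For $t\le\ell$, let $A_t$ indicate the pairs of tuples that agree outside position $t$. Thus $\Delta=\nu$. Let $[E_t]_{kk'}=1$ if $[A_t]_{kk'}=1$ and $(k_1,\dots,k_\ell,k'_t)$ forms a clique, and let it be 0 otherwise.

There is only one way to change $k$ into $k'$ one position at a time in a prescribed order. Therefore:

- $[E_\ell\cdots E_1]_{kk'}$ indicates that $(k_1,\dots,k_t,k'_t,\dots,k'_\ell)$ forms a clique for every $t$.
- $[E_1\cdots E_\ell]_{kk'}$ indicates that $(k'_1,\dots,k'_t,k_t,\dots,k_\ell)$ forms a clique for every $t$.

These lists cover all pairs of entries. So the entrywise product $E$ of the two matrices indicates that $(k,k')$ forms a clique.

Use the pair graph, with supports $A_1,\dots,A_\ell$ in the first chain and the reverse order in the second. On each occurrence of the support $A_t$, place either $2E_t-A_t$ or $-A_t$. This gives $4^\ell$ graphs, each with $O(\nu^{\ell+1})$ edges. All chain weights are 0 or 2, so these graphs can be taken unweighted. Run one copy of the algorithm on each.

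Take the difference between the two choices, successively in each of the $2\ell$ positions. Separable terms cancel. The remaining term of Lemma 4 is linear in each chain matrix, so the result is $4^\ell\lambda\,p'^{\,T}Ep$.

Combining $4^r$ settings of the two cascades gives the integer $\pi_{\mathbf v}^TE\,\pi_{\mathbf v}$. Since $1/|\lambda|=O(h^5)$, the error is $O(h^{2r+5}n^{-c'})=o(1)$.

If $\mathbf v$ forms a clique, this integer is positive exactly when $\mathbf v$ extends to a clique of size $r+2\ell$. Trying all $\mathbf v$ takes $O(\nu^{r+2\ell-\delta\ell})$ time, again a contradiction. ∎

The operation sequences in this proof do not depend on the answers. The theorem therefore extends to bounded-error randomized algorithms, under the randomized hypothesis, by taking medians over $O(\log n)$ copies.

Part (a) is matched by recomputation in $O(Kmn)$ time [13]. Part (b) is matched by Theorem 3.

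## 7 Related Work

### 7.1 Incremental SimRank

Li et al. [10] update the linear model approximately through a singular value decomposition. Yu et al. [23] replace this by a rank-one Sylvester equation, and add pruning, node insertions, batch updates and a linear-memory variant. Wang, Lian and Chen [22] track approximate scores by local propagation of residuals. TSF [19], READS [8] and ProbeSim [12] answer queries on dynamic graphs by sampling.

We know of no earlier superquadratic lower bound, conditional or not, for SimRank updates with preprocessing, and of no earlier complexity separation between the two models under updates. Jayaram et al. [6] prove lower bounds for explicitly maintaining approximate PageRank by counting the entries that must change. For SimRank, such counting cannot exceed $n^2$ for all pairs, or 1 for one pair.

### 7.2 Batch SimRank

Lizorkin et al. [13] give the $O(Kmn)$ algorithm and the error bound $C^{K+1}$. Diagonal corrections appear in [14, 24]. ExactSim [21] uses a recursion on squared transition probabilities that is close to (9). Theorem 3 is a direct combination of these ideas with (10). Its interest is that Theorems 2 and 4 show it to be optimal in their settings.

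### 7.3 Lower-bound techniques

Counting independent parameters, as in Theorem 2, goes back to the work of Motzkin and Belaga on polynomial evaluation with preprocessing (see [4]). Frandsen, Hansen and Miltersen [5] proved $\Omega(n)$ bounds for dynamic problems on $n\times n$ matrices in algebraic models.

Extracting products from the second-order part of a computation is due to Strassen [20], and mixed Hessians were used by Abelson [1]. The averaging in Lemma 6 is in the spirit of random self-correction [2]. The OMv3 hypothesis [17] *assumes* that preprocessing does not help for a Boolean problem related to $X\,\mathrm{diag}(p)\,Y$.

Section 6 borrows two ideas. Enlarging the clique to absorb polynomial preprocessing follows Jin and Xu [9]. Checking a clique by overlapping windows in a sparse graph follows Lincoln, Vassilevska Williams and Williams [11].

## 8 Conclusions

The two SimRank models differ only in how they treat the diagonal, but their update costs differ greatly.

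1. For exact real-RAM algorithms on weighted graphs, updating all Jeh–Widom scores in near-quadratic memory has the same exponent as recomputing them.
2. With any amount of memory, exponent 2 is attainable only if $\omega=2$.
3. A single score costs $\tilde\Theta(n^2)$, polynomially more than in the linear model.
4. Under the combinatorial $k$-clique hypothesis, tight bounds of the same kind hold for combinatorial high-precision algorithms on unweighted graphs, including sparse ones.

One gap remains in the exact setting. With polynomially more than $n^2$ memory, we have only placed the all-pairs exponent between $5\omega/(\omega+3)$ and $\omega$.
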